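\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\WD}{WD}
\newcommand{\Fb}{\overline F}
\newcommand{\Fs}{\overline F^{\,\mathrm{ts}}}
\newcommand{\E}{\mathbb E}

\title{Threshold-stable robust tail bounds\\ for Wasserstein distance and $f$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust tail bounds usually compare an alternative model with the reference model once. Extreme value extrapolation rests on a stronger hypothesis, namely that the approximation remains good above every higher threshold. We determine the worst-case tail when the excess distributions over all thresholds lie within a given discrepancy of the reference. For any closed convex neighborhood, the worst-case tail index is that of the heaviest Pareto distribution in the neighborhood. For the Wasserstein distance this gives an explicit weighted mean of the reference index and the power of distortion, and for a Pareto reference we solve the problem exactly. For $f$-divergences the bound is a power of the reference tail, even when the usual bound decays logarithmically or not at all. If the scale may be refitted at each threshold, generalized Pareto distributions remain extremal for the Kolmogorov, Wasserstein, Kullback--Leibler and Hellinger discrepancies, but not for bounded divergences with large radius.

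\noindent\textbf{Key Words.} tail index, model misspecification, threshold stability, Wasserstein distance, $f$-divergence
\end{abstract}

\section{Introduction}

Estimates of rare event probabilities depend on a model $\hat P$ that cannot be checked in the region where it is used. A standard protection is to report the largest exceedance probability among all models within discrepancy $\delta$ of $\hat P$. This was studied by \citet{BM} for optimal transport and by \citet{BHM} for the R\'enyi divergence.

\citet{BAE} compared these bounds for a reference model with tail index $\beta$. In a Wasserstein ball with ground metric $|y^s-z^s|$, $s<\beta$, the worst-case tail is asymptotic to $\delta x^{-s}$. In a Hellinger ball of order $\alpha$ it has index $(1-1/\alpha)\beta$. For the Kullback--Leibler divergence it decays like $1/\log x$, and for the Jensen--Shannon divergence it does not tend to zero. In none of these cases does the index depend on $\delta$, so a better fit never buys a better rate. One response is to change the divergence. \citet{KSS} relate its growth to the tails that a ball contains, and \citet{Deo} uses superpolynomial divergences to preserve the nominal rate. The index is then $\beta$ for every radius, and an error in the index itself is not covered.

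In this paper we keep the discrepancies and ask what happens when they are imposed in the way extreme value theory suggests. The Pickands--Balkema--de Haan theorem says that the excess distribution is close to its limit over \emph{every} high threshold. A single ball does not retain this information, since it contains models whose excesses over higher thresholds bear no resemblance to the reference. We therefore require the discrepancy to be at most $\delta$ above each threshold. The models that remain need not be regularly varying, and it is not evident whether an oscillating tail can be heavier than all Pareto tails that are allowed. Theorem~\ref{tMain} shows that its index cannot be smaller, whatever the closed convex neighborhood. We then obtain the following results.

\begin{enumerate}[(a)]
\item For the Wasserstein distance the worst-case tail index is
\[
\beta^*=\frac{\beta+\kappa s}{1+\kappa},\qquad \kappa=\frac{\delta(\beta-s)}{s}.
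\]
It moves from $\beta$ to the single-ball value $s$ as $\delta$ grows. For a Pareto reference the bound equals $Cx^{-\beta^*}$ exactly beyond a finite level, and we compute $C$ for every radius.
\item For an $f$-divergence the bound is $\hat P(x,\infty)^{\theta+o(1)}$, where $\theta>0$ is determined by a scalar integral. Under a condition that holds for all smooth examples of \citet{BAE}, it is asymptotic to a constant multiple of $\hat P(x,\infty)^\theta$.
\item If the scale of the generalized Pareto approximation is free at each threshold, the constraint is no longer convex under mixing. We still find the worst-case shape parameter for four discrepancies. For the Kolmogorov distance this is a sharp quantitative converse of the Pickands--Balkema--de Haan theorem. The corresponding statement fails for every bounded divergence when the radius is large.
\end{enumerate}

The closest earlier work lies in harmonic analysis. For the Hellinger and Kullback--Leibler divergences, our constraint is a reverse H\"older inequality for the likelihood ratio on intervals with a common endpoint, and the gain in the index is the self-improvement discovered by \citet{Geh}. In these two cases $1/(1-\theta)$ is the known sharp Gehring exponent, due to \citet{DS} and \citet{Kor} for $\alpha>1$ and to \citet{BR} in the entropy case. We claim no novelty for these two exponents, and the proof of Proposition~\ref{pPower} is in the spirit of the Bellman function arguments of the last paper. The Wasserstein constraint resembles the Gurov--Reshetnyak condition \citep[see][]{KLS}. Lemma~\ref{lAverage} plays the role that P\'olya peaks play for linear convolution inequalities in \citet{DrS}. To our knowledge, the robust problem itself, its exact Wasserstein solution, the asymptotic equivalence for general $f$ and the results with free scale are new.

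Section~\ref{sBack} fixes notation. Section~\ref{sMain} states the problem and proves the bounds, and Section~\ref{sNum} evaluates them for the Danish fire insurance model. Two technical arguments are deferred to the Appendix.

\section{Background on extreme value theory}\label{sBack}

We measure losses in units of the modelling threshold and condition on exceeding it. A model is thus the law $P$ of a variable $X$ in $(1,\infty)$, with tail $\Fb(x)=P(X>x)$. For $u\ge1$ with $\Fb(u)>0$, let $P_u$ be the law of $X/u$ given $X>u$. The phrase ``for all $u$'' always refers to these thresholds. Note that $P_1=P$ and $(P_u)_v=P_{uv}$.

The Pareto law $\Pi_\gamma$ has tail $x^{-\gamma}$, $x\ge1$, and satisfies $(\Pi_\gamma)_u=\Pi_\gamma$. We let $\Pi_0$ be the point mass at $\infty$, so that $\gamma\mapsto\Pi_\gamma$ is weakly continuous from $[0,\infty)$ to the laws on $[1,\infty]$. The tail $\Fb$ is regularly varying with tail index $\beta>0$ if and only if $P_u\to\Pi_\beta$ weakly as $u\to\infty$. We refer to \citet{BGT} for regular variation.

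The generalized Pareto law $G_{\xi,\sigma}$ with $\xi,\sigma>0$ has tail $(1+\xi y/\sigma)^{-1/\xi}$, $y\ge0$. By \citet{BdH} and \citet{Pic}, $\Fb$ is regularly varying with tail index $1/\xi$ if and only if, for some scale function $\sigma(u)$, the law of $(X-u)/\sigma(u)$ given $X>u$ tends to $G_{\xi,1}$ in Kolmogorov distance. Convergence in stronger discrepancies is studied by \citet{PR}. Below we replace convergence by a fixed error $\delta$, first for $P_u$ and then, in Section~\ref{sFree}, for the scaled excesses.

\section{Threshold-stable robust tail bounds}\label{sMain}

\subsection{Problem formulation}

Let $\hat P$ be a reference model with $p_x:=\hat P(x,\infty)>0$ for all $x$, and let $\mathcal D$ be a discrepancy.

\begin{definition}
A model $P$ is \emph{feasible} if $\mathcal D(P_u,\hat P_u)\le\delta$ for all $u$. The \emph{threshold-stable bound} is
\begin{equation}\tag{P}\label{P}
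\Fs_{\mathcal D}(x):=\sup\{\Fb(x):\ P\text{ is feasible}\}.
\end{equation}
\end{definition}

Keeping only the constraint at $u=1$ gives the single-ball bound $\Fb^*_{\mathcal D}$ of \citet{BAE}, so $\Fs_{\mathcal D}\le\Fb^*_{\mathcal D}$. As there, the optimizer may depend on $x$. We handle the continuum of constraints by averaging over thresholds.

\begin{lemma}\label{lAverage}
Let $V:[0,\infty)\to(0,\infty)$ be monotone, with $\limsup_{t\to\infty}t^{-1}\log V(t)=r\in\mathbb R$. There are positive continuous functions $w_n$ such that the following integrals are finite and
\[
\int_0^\infty w_n(t)V(t)\,dt=1,\qquad \int_0^\infty w_n(t)V(t+z)\,dt\to e^{rz},\quad z\ge0.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=1/n$ and $w(t)=\exp(-rt-\varepsilon|t-T|)$. Then $Z:=\int_0^\infty wV$ is finite. On $[0,T]$ we have $w(t)/w(0)=e^{-(r-\varepsilon)t}$, and $\int_0^\infty e^{-(r-\varepsilon)t}V(t)\,dt=\infty$ by the monotonicity of $V$. We can thus choose $T\ge n$ with $\int_0^nwV\le\varepsilon Z$. Set $w_n=w/Z$. The ratio $w(t-z)/w(t)$ lies between $e^{(r-\varepsilon)z}$ and $e^{(r+\varepsilon)z}$. Hence $\int_z^\infty w_n(t-z)V(t)\,dt$ is at most $e^{(r+\varepsilon)z}$, and at least $(1-\varepsilon)e^{(r-\varepsilon)z}$ when $z\le n$.
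\end{proof}

\begin{theorem}\label{tMain}
Let $\mathcal B$ be a convex, weakly closed set of laws on $[1,\infty]$ that contains some Pareto law but not $\Pi_0$. Put
\[
\gamma:=\min\{r:\Pi_r\in\mathcal B\}>0,\qquad M(x):=\sup\{\Fb(x):P_u\in\mathcal B\text{ for all }u\}.
\]
Then $x^{-\gamma}\le M(x)\le x^{-\gamma+o(1)}$ as $x\to\infty$.
\end{theorem}
\begin{proof}
The choice $P=\Pi_\gamma$ gives the lower bound. Let $-r=\limsup\log M(x)/\log x$, so that $0\le r\le\gamma$. Choose $x_n\ge\exp(n^2)$ and models $P^n$, with all $P^n_u\in\mathcal B$, such that $P^n(x_n,\infty)=x_n^{-r+o(1)}$. Let $P=\sum_{n\ge1}2^{-n}P^n$.

Being compact and convex, $\mathcal B$ contains all mixtures of its elements. Each $P_u$ is a mixture of the $P^n_u$, so $P_u\in\mathcal B$ and $\Fb\le M$. Therefore $V(t)=\Fb(e^t)$ satisfies $\limsup t^{-1}\log V(t)=-r$. With the weights of Lemma~\ref{lAverage}, the mixture
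\[
\int_0^\infty w_n(t)V(t)\,P_{e^t}\,dt\in\mathcal B
\]
gives mass $\int_0^\infty w_n(t)V(t+z)\,dt\to e^{-rz}$ to $(e^z,\infty]$. Thus $\Pi_r\in\mathcal B$, and $r\ge\gamma$.
\end{proof}

\subsection{Threshold-stable bounds for Wasserstein distances}

Fix a power of distortion $s\ge1$. The Wasserstein distance of order one with ground metric $|y^s-z^s|$ between models with tails $\Fb$ and $\overline H$ is
\[
\WD=\int_1^\infty|\Fb(y)-\overline H(y)|\,sy^{s-1}\,dy.
\]
Its balls are convex, and weakly closed by Fatou's lemma.

\begin{proposition}\label{pIndex}
Let $\hat P$ be regularly varying with tail index $\beta>s$, and let $\delta>0$. Then
\[
\Fs_{\WD}(x)=x^{-\beta^*+o(1)},\qquad \beta^*=\frac{\beta+\kappa s}{1+\kappa},\qquad\kappa=\frac{\delta(\beta-s)}s.
\]
\end{proposition}
\begin{proof}
For $s<\gamma\le\beta$ we have $\WD(\Pi_\gamma,\Pi_\beta)=s/(\gamma-s)-s/(\beta-s)$, which equals $\delta$ at $\gamma=\beta^*$. For $\gamma\le s$ the distance is infinite. Potter's bounds and dominated convergence give $\WD(\hat P_u,\Pi_\beta)\to0$.

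Given $\varepsilon>0$, there is thus a $v$ such that $\WD(P_u,\Pi_\beta)\le\delta+\varepsilon$ for all feasible $P$ and all $u\ge v$. Then $\Fs_{\WD}(x)\le M(x/v)$ for $x\ge v$, where $M$ belongs to the ball of radius $\delta+\varepsilon$ around $\Pi_\beta$. Theorem~\ref{tMain} and $\varepsilon\downarrow0$ give the upper bound.

For the lower bound fix $\gamma\in(\beta^*,\beta)$. Let $\Fb(x)=p_x$ for $x\le v$ and $\Fb(x)=p_v(x/v)^{-\gamma}$ for $x>v$. As $v\to\infty$, the distance $\WD(P_u,\hat P_u)$ tends to $\WD(\Pi_\gamma,\Pi_\beta)<\delta$ uniformly in $u\ge v$. For $u<v$,
\[
\WD(P_u,\hat P_u)=\frac{v^sp_v}{u^sp_u}\,\WD(P_v,\hat P_v).
\]
Since $u^sp_u$ is regularly varying with negative exponent, $\inf_{1\le u\le v}u^sp_u\sim v^sp_v$ \citep[Theorem~1.5.3]{BGT}. Hence $P$ is feasible for large $v$.
\end{proof}

For a Pareto reference, Problem~\eqref{P} can be solved exactly. Put
\[
k=\frac{\beta}{\beta-s},\qquad a=1+\kappa,\qquad J(t)=\int_1^tz^{-k}dz,\qquad c(t)=\max\{1-\kappa,\,2^{-\kappa}t^{-k}\}.
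\]
Let $t_1>1$ be any root of
\begin{equation}\label{eRoot}
|c(t)-t^{-k}|=(at-1)t^{-k}-J(t).
\end{equation}
A root exists, because at $t=1$ the two sides are $1-2^{-\kappa}<\kappa$, and the right side is eventually negative. Define $\rho\in[1,2]$ and $t_2$ by
\[
\rho^\kappa=\max\{1,\,t_1^{-k}/c(t_1)\},\qquad at_2-2=\rho^a(at_1-2).
\]

\begin{proposition}\label{pExact}
Let $\hat P=\Pi_\beta$ with $\beta>s$, and let $\delta>0$. Whenever $x^{\beta-s}\ge t_2$,
\[
\Fs_{\WD}(x)=Cx^{-\beta^*},\qquad C=\rho^\kappa\,t_1^k\,t_2^{-\kappa/a}.
\]
In particular, if $\kappa\le3/4$, then for all $x\ge1$
\begin{equation}\label{eSimple}
\Fs_{\WD}(x)=\min\Big\{1,\ \Big(\frac{k+\delta}{k-\delta}\Big)^{\beta^*/s}x^{-\beta^*}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the constants.} Write $c=c(t_1)$, $R_1=t_1^{-k}$ and $R_2=\rho^{-\kappa}R_1=\min\{c,R_1\}$. Either $c=1-\kappa$ or $\rho=2$. Let
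\[
c_+(t)=at^{1-k}-J(t),\qquad c_-(t)=J(t)-(at-2)t^{-k}.
\]
By \eqref{eRoot}, $c_-(t_1)\le c\le c_+(t_1)$, with $c=c_+(t_1)$ if $\rho=1$ and $c=c_-(t_1)$ if $\rho>1$. In both cases substitution gives
\begin{equation}\label{eValue}
\rho J(t_1)+(2-\rho)c=at_2R_2.
\end{equation}
The function $c_+$ decreases. The derivative $c_-'(t)$ has the sign of the increasing function $k(at-2)-\kappa t$, and $c_-(1)=1-\kappa\le c$. Therefore
\begin{equation}\label{eFlat}
c_-(t)\le c\le c_+(t),\qquad 1\le t\le t_1.
\end{equation}
If $\rho>1$, then $c_-(t_1)\ge c_-(1)$, which forces
\begin{equation}\label{eSlope}
k(at-2)>\kappa t,\qquad t\ge t_1.
\end{equation}
In this case $at_1>2$ and $t_2>t_1$. If $\rho=1$, then $t_2=t_1$.

\emph{Step 2: upper bound.} Let $\Fb(x)>0$ and $N=x^{\beta-s}\ge t_2$. For $0<t\le N$ put $u=xt^{-1/(\beta-s)}$ and $R(t)=t^{-k}\Fb(u)/\Fb(x)$. A change of variables turns the constraint at $u$ into
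\begin{equation}\label{eGR}
\int_0^t|R(z)-R(t)|\,dz\le\kappa tR(t).
\end{equation}
Let $m=\int_0^1R$ and $I(t)=\int_1^tR$. For $t\ge1$ we have $I(t)\ge J(t)$, because $\Fb$ is nonincreasing. The left side of \eqref{eGR} is at least
\begin{equation}\label{eLower}
|m-R(t)|+I(t)-(t-1)R(t).
\end{equation}
The condition that \eqref{eLower} be at most $\kappa tR(t)$ is equivalent to the pair of inequalities
\begin{equation}\label{eTwo}
I(t)+m\le atR(t),\qquad I(t)-m\le(at-2)R(t).
\end{equation}
At $t=1$ the second one gives $m\ge1-\kappa$. Since $I'=R$ almost everywhere, \eqref{eTwo} shows that $(I+m)t^{-1/a}$ is nondecreasing, and that $(I-m)(at-2)^{-1/a}$ is nondecreasing where $at>2$. Using the latter when $\rho>1$, and then \eqref{eValue}, we get
\[
I(t_2)+m\ge\rho I(t_1)+(2-\rho)m\ge\rho J(t_1)+(2-\rho)c=at_2R_2.
\]
Consequently
\[
aN^{\kappa/a}R(N)\ge(I(N)+m)N^{-1/a}\ge(I(t_2)+m)t_2^{-1/a}\ge a/C.
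\]
As $R(N)=x^{-\beta}/\Fb(x)$ and $\beta-(\beta-s)\kappa/a=\beta^*$, this says that $\Fb(x)\le Cx^{-\beta^*}$.

\emph{Step 3: sharpness.} Define
\[
R(t)=\begin{cases}
c,&0<t<1,\\
t^{-k},&1\le t\le t_1,\\
R_1\{(at-2)/(at_1-2)\}^{-\kappa/a},&t_1<t\le t_2,\\
R_2(t/t_2)^{-\kappa/a},&t_2<t\le N.
\end{cases}
\]
By \eqref{eSlope} and $c<1$, the function $t^kR(t)$ is nondecreasing. Hence $\Fb(u)=t^kR(t)/(N^kR(N))$ for $u\ne x$ defines a model. It has an atom at $x$ and satisfies $P(X\ge x)=Cx^{-\beta^*}$.

We check feasibility. For $u\ge x$ we have $P_u=\Pi_\beta$. On $[1,N]$ the function $R$ is continuous and decreasing, so the left side of \eqref{eGR} equals \eqref{eLower} with $m=c$. On $[1,t_1]$ the inequalities \eqref{eTwo} are \eqref{eFlat}. On $(t_1,t_2]$ we have $R\ge c$, so only the second inequality matters. It is an equality at $t_1$, and both sides have derivative $R$. On $[t_2,N]$ we have $R\le c$, so only the first inequality matters. It is an equality at $t_2$ by \eqref{eValue}, and again both sides have derivative $R$. Thus $P$ is feasible. Applying the construction at levels $x'\downarrow x$ gives $\Fs_{\WD}(x)\ge Cx^{-\beta^*}$.

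\emph{Step 4: the case $\kappa\le3/4$.} Note that $\delta=\kappa(k-1)<k$. The choice $t_1^{1-k}=(k-\delta)/(k+\delta)$ gives $c_+(t_1)=1-\kappa$ and $t_1^{-k}\le e^{-2\kappa}\le1-\kappa$. It therefore solves \eqref{eRoot} with $\rho=1$, and $C=t_1^{k-\kappa/a}$ is the constant in \eqref{eSimple}. At $x^{\beta-s}=t_1$ the bound equals one, so it equals one at all smaller levels.
\end{proof}

The Wasserstein bound thus depends on the reference index at every finite radius. The single-ball index $s$ is its limit as $\delta\to\infty$.

\subsection{Threshold-stable bounds for $f$-divergence}

For convex $f$ with $f(1)=0$, let $f(0)=\lim_{y\downarrow0}f(y)$ and $f^*(0)=\lim_{y\to\infty}f(y)/y$. If $P$ has absolutely continuous part $L\,dQ$ and singular mass $m$, then $D_f(P\|Q)=\E_Q[f(L)]+mf^*(0)$. This functional is jointly convex, weakly lower semicontinuous and at most $f(0)+f^*(0)$, with equality for mutually singular laws. It does not increase under measurable maps \citep{LV}. As in \citet{BAE}, we restrict \eqref{P} to $P\ll\hat P$.

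\begin{assumption}\label{aF}
The function $f\in\mathcal C^1(0,\infty)$ is strictly convex with $f(1)=f'(1)=0$, the radius satisfies $0<\delta<f(0)+f^*(0)$, and $\hat P$ has no atoms.
\end{assumption}

The condition $f'(1)=0$ is a normalization. Neither $f$ nor $\hat P$ needs to be regularly varying. For $r>0$ put $L_r(y)=re^{(1-r)y}$ and
\[
\Delta(r):=D_f(\Pi_r\|\Pi_1)=\int_0^\infty f(L_r(y))e^{-y}\,dy,\qquad\theta:=\min\{r>0:\Delta(r)\le\delta\}.
\]
The minimum exists by lower semicontinuity, since $D_f(\Pi_0\|\Pi_1)>\delta$.

\begin{proposition}\label{pDiv}
Under Assumption~\ref{aF}, $p_x^\theta\le\Fs_f(x)\le p_x^{\theta+o(1)}$. If moreover $\Delta(r)<\infty$ for some $r\in(0,\theta)$, there is a constant $C\in[1,\infty)$, depending only on $f$ and $\delta$, such that
\[
\Fs_f(x)\sim Cp_x^\theta,\qquad x\to\infty.
\]
\end{proposition}
\begin{proof}
The map $x\mapsto-\log p_x$ is monotone, onto $[0,\infty)$ and injective outside a $\hat P$-null set. It sends $\hat P$ to the standard exponential law and preserves divergences and exceedance events. We may therefore work with $Y=-\log p_X$ and its tail $S$. Feasibility means that the law of $Y-t$ given $Y>t$ is within divergence $\delta$ of the standard exponential law whenever $S(t)>0$. Theorem~\ref{tMain} applied to $e^Y$ gives the first claim.

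Suppose that $\Delta(r)<\infty$ with $r<\theta$. By dominated convergence $\Delta$ is continuous on $(r,1]$, so $\Delta(\theta)=\delta$ and $\theta<1$. The function $\psi(y)=f'(L_\theta(y))-f'(\theta)$ is continuous and strictly increasing, with $\psi(0)=0$. For large $y$, convexity gives
\[
0\le\tfrac12f'(L_\theta)L_r\le f'(L_\theta)(L_r-L_\theta)\le f(L_r).
\]
Thus $\int e^{-ry}d\psi(y)=\int\psi(y)re^{-ry}dy<\infty$. With $c=\int e^{-\theta y}d\psi(y)$, the measure $\nu(dy)=c^{-1}e^{-\theta y}d\psi(y)$ is a probability with no atoms and finite mean.

Let $L$ be a likelihood ratio with $\int f(L)e^{-y}dy\le\delta$. Integrating $f(L)\ge f(L_\theta)+f'(L_\theta)(L-L_\theta)$ gives $\int\psi Le^{-y}dy\le\int\psi L_\theta e^{-y}dy=c$. For the excess of a feasible model over $t$, this reads $\int S(t+y)\,d\psi(y)\le cS(t)$. Hence $v(t)=e^{\theta t}S(t)$ satisfies
\begin{equation}\label{eSuper}
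\int_0^\infty v(t+y)\,\nu(dy)\le v(t),\qquad t\ge0.
\end{equation}
The family of these functions contains $v\equiv1$ and is closed under $v\mapsto v(t+\cdot)/v(t)$. By Lemma~\ref{lRenewal} in Appendix~\ref{appA}, $\sup_vv(T)$ has a finite limit $C$ as $T\to\infty$. Take $T=-\log p_x$.
\end{proof}

For the Kullback--Leibler and Hellinger divergences there is again an exact solution. Let $\ell(y)=(y^{\alpha-1}-1)/(\alpha-1)$ for $\alpha>1$ and $\ell(y)=\log y$ for $\alpha=1$, and put
\begin{equation}\label{ePower}
f(y)=y\ell(y)-y+1,\qquad\lambda(y)=\alpha y-\alpha+1.
\end{equation}
Then $D_f$ is the Hellinger divergence of order $\alpha$, or the Kullback--Leibler divergence if $\alpha=1$. We have $f'=\alpha\ell$, and $\Delta(r)=f(r)/\lambda(r)$ for $r>1-1/\alpha$, while $\Delta$ is infinite otherwise. So $\theta$ is the root in $(1-1/\alpha,1)$ of the convex function $f-\delta\lambda$, and $f\ge\delta\lambda$ on $[0,\theta]$.

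The divergence between two Bernoulli laws is
\[
d(q,p)=q\,\ell\Big(\frac qp\Big)+(1-q)\,\ell\Big(\frac{1-q}{1-p}\Big),
\]
and the single-ball bound is $\Fb^*_f(x)=\max\{q\le1:d(q,p_x)\le\delta\}$. By strict convexity of $f$, the function
\[
p\mapsto d(1-\theta(1-p),p)=pf\big(\theta+(1-\theta)/p\big)+(1-p)f(\theta)
\]
decreases strictly from $\infty$ to $0$ on $(0,1)$. Let $p_*$ be the point where it equals $\delta$, and let $q_*=1-\theta(1-p_*)$.

\begin{proposition}\label{pPower}
Let $f$ be as in \eqref{ePower}, let $\delta>0$ and let $\hat P$ have no atoms. Then
\[
\Fs_f(x)=\begin{cases}\Fb^*_f(x),&p_x\ge p_*,\\ q_*(p_x/p_*)^\theta,&p_x\le p_*.\end{cases}
\]
\end{proposition}
\begin{proof}
We use $S$ and $v$ from the previous proof and put $T=-\log p_x$. Let $h=-S'/S$, and let $D(t)$ be the divergence of the excess over $t$. Where $S>0$, the function $D$ is locally absolutely continuous, and differentiating its definition gives
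\begin{equation}\label{eODE}
D'=\lambda(h)D-f(h).
\end{equation}
Let $V=v^\alpha(D-\ell(\theta))$. For a feasible model $\lambda(\theta)D\le f(\theta)$, so
\[
v^{-\alpha}V'=\lambda(\theta)D+f'(\theta)(h-\theta)-f(h)\le0.
\]
Suppose that $p_x\le p_*$ and $S(T)>0$. Put $t_0=T+\log p_*$ and $q=S(T)/S(t_0)$, so that $D(t_0)\ge d(q,p_*)$. The derivative of $q^{-\alpha}\{d(q,p_*)-\ell(\theta)\}$ in $q$ has the sign of $\ell(\theta)-\ell((1-q)/(1-p_*))$, so this function is smallest at $q_*$. Hence
\[
\delta-\ell(\theta)\ge V(0)\ge V(t_0)\ge\{v(t_0)q/q_*\}^\alpha(\delta-\ell(\theta)).
\]
Since $\ell(\theta)<0$, we obtain $S(T)\le q_*e^{-\theta t_0}$, as claimed. For $p_x\ge p_*$ the upper bound is trivial.

For attainment, first let $p_*\le p_x<1$ and $q=\Fb^*_f(x)$. Then $b:=(1-q)/(1-p_x)\le\theta$ by the definition of $p_*$. Take the likelihood ratio $b$ on $[0,T]$ and $q/p_x$ beyond $T$. Since $S(t)\ge e^{-t}$, we have $h\le b\le\theta$ on $[0,T]$, and \eqref{eODE} gives $(D-\delta)'\le\lambda(h)(D-\delta)$ there. As $D(0)\le\delta$ and $D=0$ beyond $T$, this model is feasible.

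For $p_x<p_*$, take $h=\theta$ on $[0,t_0]$, and let the excess over $t_0$ be the model just constructed for $p_*$. Then $D(t_0)=\delta$, and \eqref{eODE} gives $D\equiv\delta$ on $[0,t_0]$. This model is feasible and has $S(T)=q_*e^{-\theta t_0}$.
\end{proof}

\begin{example}
If $\hat P$ has tail index $\beta$, the threshold-stable index is $\theta\beta$. Table~\ref{tab1} compares this with the single-ball results. The finiteness condition of Proposition~\ref{pDiv} holds in every row for every admissible radius. For the $\chi^2$-divergence, $q_*=1/2$ and $p_*=1-1/(2\theta)$.
\end{example}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Divergence & Single ball & Equation for $\theta\in(0,1)$\\\hline\hline
Kullback--Leibler & $\delta/(\beta\log x)$ & $\log\theta+1/\theta-1=\delta$\\\hline
Hellinger, order $\alpha$ & index $(1-1/\alpha)\beta$ & $\theta^\alpha=(1+(\alpha-1)\delta)(\alpha\theta-\alpha+1)$\\\hline
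$\chi^2$ & index $\beta/2$ & $\theta=1+\delta-\sqrt{\delta(1+\delta)}$\\\hline
Jeffrey & $\delta/(\beta\log x)$ & $(1-\theta)^2=\delta\theta$\\\hline
Triangle, Jensen--Shannon & positive limit & $\Delta(\theta)=\delta$\\\hline
\end{tabular}
\caption{The single-ball tails of \citet{BAE} and the exponent $\theta$ in $\Fs_f(x)\sim Cp_x^\theta$.}\label{tab1}
\end{table}

\subsection{Bounds with a free scale parameter}\label{sFree}

So far the scale of the excesses was prescribed by the reference model. We now fix only a shape $\xi>0$. Let $\mathcal T$ be the set of models without atoms for which there is a positive measurable function $\sigma(\cdot)$ with
\begin{equation}\label{eFree}
\mathcal D\Big(\text{law of }\frac{X-u}{\sigma(u)}\text{ given }X>u,\ G_{\xi,1}\Big)\le\delta\qquad\text{for all }u.
\end{equation}
A union of balls over all scales need not be convex, so Theorem~\ref{tMain} does not apply.

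We index quantiles by the logarithm of the return period, and write $Q(t)=\inf\{x\ge1:\Fb(x)\le e^{-t}\}$. The \emph{upper shape} of $P$ is
\[
\xi(P):=\limsup_{t\to\infty}\frac{\log Q(t)}t=\frac1{\sup\{r\ge0:\E_P[X^r]<\infty\}}.
\]
It equals the usual shape parameter for regularly varying tails. The largest generalized Pareto shape in the ball is
\[
\xi^*:=\sup\{\gamma>0:\ \mathcal D(G_{\gamma,\sigma},G_{\xi,1})\le\delta\text{ for some }\sigma>0\}.
\]

\begin{theorem}\label{tFree}
Suppose that $\mathcal D$ is one of the following:
\begin{enumerate}[(i)]
\item the Kolmogorov distance, with $\delta<1/2$;
\item the Wasserstein distance with ground metric $|y-z|$, with $\xi<1$ and $\delta<1/(1-\xi)$;
\item the Kullback--Leibler divergence or a Hellinger divergence of order $\alpha>1$, with any $\delta$.
\end{enumerate}
Then $\sup_{P\in\mathcal T}\xi(P)=\xi^*<\infty$.
\end{theorem}
\begin{proof}
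Let $\mathcal B$ be the ball around $G_{\xi,1}$ among laws on $[0,\infty)$. It is weakly closed. If $G_{\gamma,\sigma}\in\mathcal B$, its translate by one lies in $\mathcal T$ and has upper shape $\gamma$. So the supremum is at least $\xi^*$.

There are $0<z_0<z_1$ and $0<m\le m'<\infty$ such that the quantile function $q$ of every law in $\mathcal B$ satisfies
\begin{equation}\label{eTight}
m\le q(z_0)\le q(z_1)\le m'.
\end{equation}
In case (i), take $\delta<e^{-z_1}<e^{-z_0}<1-\delta$. In the other cases $\mathcal B$ is tight and closed, and does not contain the point mass at zero. This implies \eqref{eTight}.

Let $P\in\mathcal T$ with $\gamma:=\xi(P)>0$, and put $\sigma_t=\sigma(Q(t))$. By \eqref{eFree}, each
\[
q_t(z):=\{Q(t+z)-Q(t)\}/\sigma_t
\]
is the quantile function of a law in $\mathcal B$. Therefore
\begin{equation}\label{eScale}
\{Q(t+z_1)-Q(t)\}/m'\le\sigma_t\le Q(t+z_0)/m.
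\end{equation}
It follows that $Q(t+z_1)\le(1+m'/m)Q(t+z_0)$, so $\gamma\le\log(1+m'/m)/(z_1-z_0)$. This proves finiteness. It remains to find a generalized Pareto law of shape $\gamma$ in $\mathcal B$.

In cases (i) and (ii), $\mathcal B$ is closed under averaging of quantile functions. Indeed, the Kolmogorov ball is described by pointwise bounds on $q$, and the Wasserstein distance is the $L^1(e^{-z}dz)$ distance between quantile functions. Apply Lemma~\ref{lAverage} to $V=Q$, and put
\[
s_n=\int_0^\infty w_n(t)\sigma_t\,dt,\qquad q^n=\frac1{s_n}\int_0^\infty w_n(t)\sigma_tq_t\,dt.
\]
Here $s_n<\infty$ by \eqref{eScale}. Each $q^n$ belongs to a law in $\mathcal B$, and $s_nq^n(z)\to e^{\gamma z}-1$. By \eqref{eTight}, a subsequence of $s_n$ converges to some $s_\infty\in(0,\infty)$. The limit $(e^{\gamma z}-1)/s_\infty$ is the quantile function of $G_{\gamma,\gamma/s_\infty}$, which thus lies in $\mathcal B$.

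In case (iii) one averages logarithms of quantile densities instead. This is done in Appendix~\ref{appB}.
\end{proof}

The conclusion does not extend to all divergences. The next result covers the triangle discrimination and the Jensen--Shannon divergence.

\begin{proposition}\label{pFail}
Let $\mathcal D=D_f$ with $0<B:=f(0)+f^*(0)<\infty$. For all $\delta<B$ close enough to $B$, we have $\xi^*<\infty$, while $\mathcal T$ contains a model with $\xi(P)=\infty$.
\end{proposition}
\begin{proof}
The density of $G_{\gamma,\sigma}$ at $y$ is at most $1/(\gamma y)$. As $\gamma\to\infty$, the mass of $[1/\gamma,\gamma]$ therefore tends to zero under $G_{\gamma,\sigma}$, uniformly in $\sigma$, and to one under $G_{\xi,1}$. Hence $\inf_\sigma D_f(G_{\gamma,\sigma}\|G_{\xi,1})\to B$, and $\xi^*<\infty$ for every $\delta<B$.

Let $x_j=\exp(2j^2)$, and let $P$ spread mass $2^{-j}$ uniformly over $[x_j,2x_j]$ for each $j\ge1$. No positive moment of $P$ is finite. Given $u$, take the first $j$ with $x_j\ge2u$ and set $\sigma(u)=x_j$. The intervals with index at most $j-2$ lie below $u$, so $\Fb(u)\le2^{2-j}$. The scaled excess thus has density at least $1/4$ on $[1,3/2]$. It shares with $G_{\xi,1}$ a uniform component of some mass $\varepsilon>0$ that does not depend on $u$. By joint convexity, its divergence from $G_{\xi,1}$ is at most $(1-\varepsilon)B$.
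\end{proof}

\section{Numerical example}\label{sNum}

For the Danish fire insurance data, $2167$ claims over $11$ years, \citet{BAE} fit a generalized Pareto law with tail index $2.03$ and scale $7.034$ above the $95\%$ quantile $9.97$. They use the Hellinger divergence with $\alpha=2.86$ and $\delta=0.01$. We apply these values to the conditional law above the threshold, which is exceeded $9.85$ times per year on average.

Proposition~\ref{pPower} gives $\theta\approx0.925$, $p_*\approx0.447$ and $q_*\approx0.488$, so that
\[
\Fs_f(x)\approx1.03\,p_x^{0.925},\qquad p_x\le p_*.
\]
The worst-case tail index is $1.88$, against $1.32$ for the single ball. Table~\ref{tab2} shows the resulting return levels. With the Kullback--Leibler divergence and the same radius the index is $1.77$, whereas the single-ball bound decays only logarithmically.

\begin{table}[h]
\centering
\begin{tabular}{|l|r|r|r|}
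\hline
Return period (years) & 10 & 100 & 1000\\\hline\hline
Reference model & 133 & 422 & 1320\\\hline
Threshold-stable bound & 163 & 565 & 1940\\\hline
Single-ball bound & 190 & 947 & 5280\\\hline
\end{tabular}
\caption{Return levels in millions of Danish kroner, rounded to three significant digits.}\label{tab2}
\end{table}

These numbers compare two assumptions at the same radius and are not confidence bounds. Data cannot confirm the constraint at thresholds beyond the largest observation. There it expresses the hypothesis on which extrapolation rests, with the error allowed to remain at $\delta$ instead of tending to zero.

\begin{appendices}

\section{Renewal argument for Proposition~\ref{pDiv}}\label{appA}

We use two classical results. First, for a random walk with positive nonarithmetic steps of law $\nu$ and mean $\mu<\infty$, the overshoot $O_t$ over level $t$ converges in law, as $t\to\infty$, to a variable $O$ with density $g(y)=\nu(y,\infty)/\mu$, $y>0$ \citep[Chapter~XI]{Fel}.

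The second is the Wiener--Pitt theorem \citep[Section~4.8]{BGT}. Let $g$ be a probability density whose Fourier transform has no real zero. Let $\phi$ be bounded and measurable, with
\[
\lim_{\varepsilon\downarrow0}\liminf_{t\to\infty}\inf_{0\le z\le\varepsilon}\{\phi(t+z)-\phi(t)\}\ge0.
\]
If $(g*\phi)(t)\to h$ as $t\to\infty$, then $\phi(t)\to h$.

\begin{lemma}\label{lRenewal}
Let $\theta>0$, and let $\nu$ be a law on $(0,\infty)$ with no atoms and finite mean. Let $\mathcal V$ be a family of functions $v\ge0$ on $[0,\infty)$ such that $v(0)=1$, $e^{-\theta t}v(t)$ is nonincreasing, and \eqref{eSuper} holds. Suppose that $\mathcal V$ contains the constant $1$, and that $v(t+\cdot)/v(t)\in\mathcal V$ whenever $v\in\mathcal V$ and $v(t)>0$. Then $m(T)=\sup_{v\in\mathcal V}v(T)$ has a limit in $[1,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eSuper}, each $v$ evaluated along the random walk is a nonnegative supermartingale. Optional stopping gives
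\begin{equation}\label{eStop}
\E[v(t+O_t)]\le1,\qquad t\ge0.
\end{equation}
Monotonicity then yields $e^{-\theta}v(T)\Pr(O_{T-1}\le1)\le1$. Since $\Pr(O\le1)>0$ and $m(T)\le e^{\theta T}$, we have $K:=\sup m<\infty$.

Let $C=\limsup m(T)$, and choose $T_n\to\infty$ and $v_n\in\mathcal V$ with $v_n(T_n)\to C$. By Helly's theorem, along a subsequence $v_n(T_n+t)\to w(t)$ for every $t\in\mathbb R$. The limit satisfies $0\le w\le K$ and $w(0)=C$, the function $e^{-\theta t}w(t)$ is nonincreasing, and \eqref{eSuper} holds for $w$ on $\mathbb R$.

By monotonicity, $v_n(T_n+z_n)\to w(z)$ whenever $z_n\to z$ and $w$ is continuous at $z$. As $O$ has a density, \eqref{eStop} at level $T_n+t$ gives $H(t):=\E[w(t+O)]\le1$. Moreover $H(t)=\mu^{-1}\int\nu(dy)\int_t^{t+y}w$, so for $t<t'$
\[
H(t')-H(t)=\frac1\mu\int_t^{t'}\Big\{\int w(z+y)\,\nu(dy)-w(z)\Big\}dz\le0.
\]
Hence $H(-t)$ converges to some $h\le1$ as $t\to\infty$.

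Put $\phi(t)=w(-t)$. Then $(g*\phi)(t)=H(-t)$ and $\phi(t+z)-\phi(t)\ge-K(e^{\theta z}-1)$ for $z\ge0$. The Fourier transform of $g$ at $\omega\ne0$ is $(\hat\nu(\omega)-1)/(i\omega\mu)$, which is nonzero because $\nu$ has no atoms. The Wiener--Pitt theorem gives $w(-T)\to h$.

Finally, shift invariance gives $v_n(T_n)\le m(T)\,v_n(T_n-T)$, and so $C\le m(T)w(-T)$. Letting $T\to\infty$, we obtain $C\le h\liminf m(T)\le\liminf m(T)$.
\end{proof}

\section{Completion of the proof of Theorem~\ref{tFree}}\label{appB}

We treat case (iii), with $\ell$ as in \eqref{ePower}. Put $b(t)=\log\sigma_t$. Since $Q$ is strictly increasing, \eqref{eScale} shows that $b$ is locally bounded. It also shows that $\limsup b(t)/t=\gamma$. Indeed, the right inequality bounds this limit by $\gamma$. If $\sigma_t=O(e^{\gamma't})$ with $0<\gamma'<\gamma$, the left inequality would give $Q(t)=O(e^{\gamma't})$, which is false.

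The constraint at $u=1$ implies that $P$ has a Lebesgue density $\pi$. Define, almost everywhere,
\[
a(t)=-t-\log\pi(Q(t)),\qquad a_t(z)=a(t+z)-b(t).
\]
We have $\int_t^{t+z}e^{a(y)}dy=\E_P[\pi(X)^{-1};\,Q(t)<X\le Q(t+z)]\le Q(t+z)-Q(t)$. Hence
\begin{equation}\label{eQd}
q_t(z)\ge\int_0^ze^{a_t(y)}\,dy.
\end{equation}
The logarithm of the likelihood ratio of the scaled excess with respect to $G_{\xi,1}$, evaluated at $q_t(z)$, is
\[
\Lambda_t(z)=-z-a_t(z)+(1+1/\xi)\log(1+\xi q_t(z)).
\]
The constraint \eqref{eFree} reads
\begin{equation}\label{eCon}
\int_0^\infty\ell(e^{\Lambda_t(z)})\,e^{-z}dz\le\delta.
\end{equation}
Since $\ell\ge\log$ and $\int e^{-\Lambda_t}e^{-z}dz\le1$, we get $\int|\Lambda_t|e^{-z}dz\le\delta+2$. By tightness of $\mathcal B$, $q_t(z)$ is bounded in $t$ for each $z$. There are therefore finite constants $K(z)$ with
\begin{equation}\label{eK}
\int_0^z|a_t(y)|\,dy\le K(z),\qquad t\ge0.
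\end{equation}

Let $A_T(z)=T^{-1}\int_0^Ta_t(z)\,dt$, and let $P^T$ be the law with quantile function $\int_0^ze^{A_T}$. Its log-likelihood ratio at its $z$-quantile is
\[
\Lambda^T(z)=-z-A_T(z)+(1+1/\xi)\log\Big(1+\xi\int_0^ze^{A_T}\Big).
\]
The map $A\mapsto\log(1+\xi\int_0^ze^A)$ is convex by H\"older's inequality. Together with \eqref{eQd}, this gives $\Lambda^T\le T^{-1}\int_0^T\Lambda_t\,dt$. The function $y\mapsto\ell(e^y)$ is convex and increasing, so Jensen's inequality and \eqref{eCon} show that $P^T\in\mathcal B$.

By \eqref{eK}, locally uniformly in $z$,
\[
A_T(z)-A_T(0)=\frac1T\Big(\int_T^{T+z}a-\int_0^za\Big)=z\,\frac{b(T)}T+O(1/T).
\]
Choose $T_n\to\infty$ with $b(T_n)/T_n\to\gamma$. As $\int_0^1|A_T|\le K(1)$, the sequence $A_{T_n}(0)$ is bounded. Along a subsequence, $A_{T_n}(z)\to\gamma z+\log\sigma$ locally uniformly for some $\sigma>0$. Then $P^{T_n}\to G_{\gamma,\sigma}$ weakly, and so $G_{\gamma,\sigma}\in\mathcal B$. \qed

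\end{appendices}
\end{document}
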